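# Tight bounds for positive-unlabeled learning of an arbitrary class

Claude

*Autonomous unpublished manuscript*

> In positive-unlabeled (PU) learning, a classifier is trained on $p$ positive and $u$ unlabeled examples. For a class of VC dimension $d$, Liu et al. [1] bound the minimax risk in the realizable case by
> $$R=O\left(\frac{d\log(en/d)}{n}\right),\qquad n=\min(p,u).$$
> Mansouri and Ben-David [2] prove that
> $$R=\Omega\left(\frac dp+\frac ru\right),$$
> where $r$ is the claw number of the class. In this note we treat every class and every pair of sample sizes. Let $\kappa$ be the worst-case expected number of unlabeled examples that a consistent concept can reject when all of them are in fact positive. We show that, with absolute constants,
> $$\frac{\kappa}{u\,\Gamma}\lesssim R\lesssim\frac{\kappa}{u},\qquad \Gamma=\sqrt{\frac{\Lambda}{\log(e\Lambda)}},\quad \Lambda=\log\left(e+\frac pu\right).$$
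> The factor $\Gamma$ is bounded when $p=O(u)$, and its order cannot be improved. If the negative examples are not assumed to be independent, the minimax risk is of order exactly $\kappa/u$ for every class and all $p,u$. We also close the logarithmic gap in the PAC bounds: for halfspaces, and in the worst case over VC classes, the optimal error at constant confidence is
> $$\Theta\left(\frac{d\log(ep/d)}{u\log(1+p/u)}\right).$$

## 1 Introduction

Let $\mathcal H$ be a class of nonempty subsets, called concepts, of a domain $\mathcal X$. An *instance* consists of a distribution $D$ on $\mathcal X$ and a target $h^*\in\mathcal H$ with $D(h^*)>0$. Points of $h^*$ are positive and all other points are negative. Write $\nu=D(\cdot\mid h^*)$.

The learner receives independent samples $P\sim\nu^p$ and $U=(x_1,\dots,x_u)\sim D^u$, where $p,u\ge1$. It returns a set $\hat h$, with error $\operatorname{err}(\hat h)=D(\hat h\triangle h^*)$. Our object of study is the minimax risk
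$$R(p,u)=\inf_{\hat h}\ \sup_{D,h^*}\ \mathbb E\operatorname{err}(\hat h).$$

**Assumptions.** Learners may be randomized and need not output a concept. They are not told $D(h^*)$. We assume that the sets and maxima below are measurable, as they are for countable classes and for halfspaces. Logarithms are natural, and $c,C$ denote positive absolute constants.

**The complexity measure.** A concept $h$ *omits* $x$ if $x\notin h$. For a finite sequence $S$, let
$$F_P(S)=\max_{h\in\mathcal H,\ h\supseteq P}\#\{i:S_i\notin h\}.$$
A concept attaining this maximum is a *maximizer* for $S$. Define
$$\kappa(p,u)=\sup_\nu\ \mathbb E\,F_P(V),\qquad (P,V)\sim\nu^p\times\nu^u,$$
where $\nu$ ranges over distributions that give mass one to some concept. A random subsample of $V$ of size $n$ retains on average a fraction $n/u$ of the omitted entries. Hence
$$\frac{\kappa(p,u)}u\le\frac{\kappa(p,n)}n\le1\qquad(1\le n\le u).\tag{1}$$

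**Arbitrary negatives.** We also consider a model in which only the positives are independent. An instance now consists of $h^*$, a distribution $\nu$ on $h^*$, and any list of at most $u+1$ negative points. The list is filled to length $u+1$ with independent draws from $\nu$ and shuffled uniformly, giving $x_1,\dots,x_{u+1}$. The learner sees $U=(x_1,\dots,x_u)$ and an independent sample $P\sim\nu^p$, and is tested on $x_{u+1}$.

Let $\bar R(p,u)$ be the minimax probability of error in this model. Conditioning an i.i.d. sample on its list of negatives shows that $R\le\bar R$.

**Earlier work.** PAC learning from positive and unlabeled data goes back to Denis [3]. The learner of [1] outputs any maximizer for $U$, and its guarantee remains the passive benchmark in recent work [4]. Logarithmic gaps also appear in the related one-sample models of [5, 6]. With fully labeled, noiseless data the logarithm can be removed [7]. Under bounded label noise it is known to be necessary for rich classes [8].

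The rest of this section prepares the learner and the lower bound constructions.

### 1.1 Upper bounding the minimax risk

Let $U_t=(x_1,\dots,x_t)$, and let $g_t$ be the intersection of all maximizers for $U_{t-1}$. Equivalently,
$$x\notin g_t\iff F_P(U_{t-1},x)=F_P(U_{t-1})+1.$$
Our learner $\hat h$ is the majority vote of the $g_t$ over $t\in I=\{\lfloor u/2\rfloor+1,\dots,u\}$.

The analysis uses the leave-one-out method of [9]. The vote over prefixes and the pairing of a forward with a reverse martingale follow [10].

**Lemma 1.** *In both models, $\hat h$ misclassifies the test point with probability at most $12\kappa(p,u)/u$. Moreover, let $M=F_P(U^+)$, where $U^+$ consists of the positive entries of $U$. In the i.i.d. model, for every $L>0$, with probability at least $1-2e^{-L}$,*
$$\operatorname{err}(\hat h)\le 24(M+L)/u.$$

*Proof.* Define the indicators of the two kinds of mistake,
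$$a_t=\mathbf 1\{x_t\in h^*\setminus g_t\},\qquad b_t=\mathbf 1\{x_t\in g_t\setminus h^*\}.$$
Let $\Phi_t$ be $F_P(U_t)$ minus the number of negatives in $U_t$. Since $h^*\supseteq P$, we have $\Phi_t\ge0$. A concept containing $P$ omits at most $M$ positive entries, so $\Phi_t\le M$. Also $\Phi_t-\Phi_{t-1}=a_t-b_t$. Summing over $I$ gives
$$\sum_I b_t\le\sum_I a_t+M.\tag{2}$$

Call $i\le t$ *critical* if $x_i$ is positive and deleting it from $U_t$ lowers $F_P$. Then $a_t=1$ exactly when $t$ is critical. Any maximizer for $U_t$ omits every critical entry, so there are at most $M$ of them.

Let $\mathcal B_t$ be generated by $P$, the multiset $\{x_1,\dots,x_t\}$, and $x_{t+1},\dots,x_u$. By exchangeability,
$$\mathbb E[a_t\mid\mathcal B_t]\le M/t.\tag{3}$$
Since $\sum_I1/t\le1$, inequalities (2) and (3) give $\mathbb E\sum_I(a_t+b_t)\le3\,\mathbb EM$. The sequence $U^+$ can be extended to $u$ independent draws from $\nu$, so $\mathbb EM\le\kappa(p,u)$.

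By exchangeability, $g_t$ is as likely to err on the test point as on $x_t$. When the vote errs, at least $|I|/2\ge u/4$ voters err. This proves the first claim.

For the second claim, note that $M$ and the $a_s$ with $s>t$ are $\mathcal B_t$-measurable. Applying (3) successively gives
$$\mathbb E\big[2^{\sum_Ia_t}e^{-M}\big]\le1.$$
Next, $\mathbb E[2^{-(a_t+b_t)}\mid P,U_{t-1}]=1-\operatorname{err}(g_t)/2$, so
$$\mathbb E\big[e^{\frac12\sum_I\operatorname{err}(g_t)}\,2^{-\sum_I(a_t+b_t)}\big]\le1.$$
By Markov's inequality, with probability at least $1-2e^{-L}$ we have both
$$(\log2)\sum_Ia_t\le M+L,\qquad \tfrac12\sum_I\operatorname{err}(g_t)\le(\log 2)\sum_I(a_t+b_t)+L.$$
With (2), these give $\sum_I\operatorname{err}(g_t)\le6(M+L)$. Multiplying by $4/u$ bounds the error of the vote. ∎

### 1.2 Lower bounding the minimax risk

Our lower bounds compare a null, under which every point is positive, with alternatives in which a small piece has been removed from the positive region. Balakrishnan et al. [11] use such a comparison, with a direct analysis of the likelihood ratio, for homology inference. We first remove a single point.

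**Lemma 2.** *Suppose that $\kappa(p,u)>0$. Then*

*(a) $R(p,u)\ge1/(8p)$;*

*(b) if $u\le p$, then $R(p,u)\ge\min\{\kappa(p,u),1\}/(32u)$.*

*Proof.* (a) If the concepts were pairwise disjoint, $\kappa$ would vanish. So there are concepts $h_0,h_1$ and points $a\in h_0\cap h_1$ and $b\in h_0\setminus h_1$. Let $D=(1-\eta)\delta_a+\eta\delta_b$.

The sample $P$ equals $(a,\dots,a)$ always under $h_1$, and with probability $(1-\eta)^p$ under $h_0$. The law of $U$ is the same under both. Hence, under one of the two targets,
$$\mathbb P(\operatorname{err}\ge\eta)\ge(1-\eta)^p/2.\tag{4}$$
Take $\eta=1/(2p)$.

(b) Let $s\le p+1$ be the largest size of a set $\{y_1,\dots,y_s\}$ that lies in one concept and in which each $y_i$ is omitted by a concept containing the others. By (1) and the exchangeability of $p+1$ draws,
$$\kappa(p,u)/u\le\kappa(p,1)\le s/(p+1).$$
If $s\le1$, apply (a). Otherwise let $\nu$ put mass $1/(8p)$ on each of $y_1,\dots,y_{s-1}$ and the rest on $y_s$. Under the null, $D=\nu$ and all these points are positive. Under alternative $i<s$, the point $y_i$ is negative and has mass $1/(4u)$, and the positive distribution is $\nu$ conditioned on avoiding $y_i$.

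Under each of these two instances, the data avoid $y_i$ with probability at least $3/4$. Given that event, the two laws agree. Their total variation distance is therefore at most $1/4$.

If, under the null, the learner omits each $y_i$, $i<s$, with probability at least $1/2$, its risk is at least $(s-1)/(16p)$. Otherwise its risk under some alternative is at least $1/(16u)$. ∎

To remove larger pieces, fix a *pool* $z_1,\dots,z_N$ of points, with repetitions allowed. Call $A\subseteq[N]$ a *hole* if some concept $h_A$ omits $z_i$ exactly for $i\in A$. We will sample indices and show them to the learner, which can only help it. Its output is summarized by
$$Z=\{i:z_i\notin\hat h\}.$$
Let $Q_0$ be the law under which all entries of $P$ and $U$ are independent and uniform on $[N]$.

For a hole $A$ of size $k$ and a weight $w\ge1/N$ with $wk\le1/2$, define an instance $D_{A,w}$ with target $h_A$. It gives mass $w$ to each index in $A$ and divides the remaining mass equally among the other indices. Each of those has mass between $1/(2N)$ and $1/N$. If $J$ is the number of entries of $U$ in $A$, the law $Q_A$ of the data satisfies
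$$\frac{dQ_A}{dQ_0}\le(1-k/N)^{-p}(wN)^J\le e^{2pk/N}(wN)^J.\tag{5}$$

Holes are related to $\kappa$ by symmetrization. Let $N=p+n$ and $q=n/N$. Draw the pool from $\nu^N$, and let $W_0$ be an independent uniform $n$-subset of $[N]$. For $(P,V)\sim\nu^p\times\nu^n$,
$$F_P(V)\overset{d}{=}\max\{|A|:A\subseteq W_0\text{ is a hole}\},\qquad \mathbb P(T\subseteq W_0)\le q^{|T|}\ \text{ for all }T.\tag{6}$$

### 1.3 Likelihood ratio lower bound

A random set $A$ is *$q$-spread* if $\mathbb P(T\subseteq A)\le q^{|T|}$ for all $T$. The next lemma shows that a spread hole is hard to locate. The second moment computation in its proof is of the kind used by Mossel et al. [12] to prove the spread lemma.

Throughout, $\beta=400^{-8}$, and $Y$ denotes the set of entries of $U$.

**Lemma 3.** *Let $N=p+n$, $q=n/N$ and $q\le\lambda\le\beta$. Let $A\subseteq[N]$ be a $q$-spread random hole with $\mathbb E|A|\ge1/2$. Given $A$, draw $(P,U)\in[N]^p\times[N]^n$ from a law $Q_A$, together with a test index. Suppose that whenever $k=|A|\ge1$, there is an event $G_A$, determined by $(P,U)$ and with $Q_A(G_A)\ge1/2$, on which:*

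*(i) $|A\cap Y|\le k/4$;*

*(ii) $dQ_A/dQ_0\le(e^2\lambda^{-1/8})^k\,q^{-|A\cap Y|}$;*

*(iii) given $(A,P,U)$, the test index equals each element of $A\setminus Y$ with probability at least $\lambda/(4n)$, and each element outside $A$ with probability at least $1/(2N)$.*

*Then every learner errs on the test index with probability at least $\lambda\,\mathbb E|A|/(64n)$.*

*Proof.* Say that $Z$ *captures* $A$ if
$$|Z|\le2\lambda k/q\qquad\text{and}\qquad|(A\cap Z)\setminus Y|\ge k/2.$$
Suppose that $G_A$ holds and $Z$ does not capture $A$. Then either $|Z\setminus A|\ge\lambda k/q$ or, by (i), $|A\setminus(Y\cup Z)|\ge k/4$. In both cases (iii) shows that the conditional probability of error is at least $\lambda k/(16n)$. It remains to show that capture is rare.

We extend the experiment by a set $W$ that the learner does not see. Under $Q_0$, let $W$ contain each index independently with probability $q$, independently of everything else. Under $Q_A$, draw such a set and add $A\setminus Y$ to it. This multiplies the likelihood ratio by $q^{-|A\setminus Y|}\mathbf 1\{A\setminus Y\subseteq W\}$.

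Under $Q_A$, capture implies the event
$$E_k=\{|Z|\le2\lambda k/q,\ \ |Z\cap W|\ge k/2\},$$
whose definition involves $A$ only through $k$. Let $\pi$ be the law of $A$, and put
$$L_k=q^{-k}\sum_{|A|=k}\pi(A)\,\mathbf 1\{A\subseteq Y\cup W\}.$$
By (ii),
$$\mathbb P(|A|=k,\ G_A,\ \text{capture})\le(e^2\lambda^{-1/8})^k\ \mathbb E_0[L_k\mathbf 1_{E_k}].\tag{7}$$

Under $Q_0$, the sets $Y$ and $W$ are independent and $q$-spread, so $Y\cup W$ is $2q$-spread. Therefore
$$\mathbb E_0L_k^2\le4^k\sum_{|A|=|A'|=k}\pi(A)\pi(A')\,q^{-|A\cap A'|}\le4^k\sum_{|A|=k}\pi(A)\sum_{T\subseteq A}q^{-|T|}\,\pi\{A':A'\supseteq T\}\le8^k.$$
Under $Q_0$, the set $W$ is also independent of $Z$. With $j=\lceil k/2\rceil$, a union bound over the $j$-subsets of $Z$ gives
$$Q_0(E_k)\le(2e\lambda k/j)^j\le(4e\lambda)^{k/2}.$$
By the Cauchy–Schwarz inequality, (7) is at most
$$\big(e^2\sqrt8\,(4e)^{1/4}\lambda^{1/8}\big)^k\le10^{-k}.$$
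Since $\sum_kk10^{-k}<1/8$, the probability of error is at least
$$\frac{\lambda}{16n}\left(\frac{\mathbb E|A|}2-\frac18\right)\ge\frac{\lambda\,\mathbb E|A|}{64n}.\qquad∎$$

## 2 Main results

Recall that $\Lambda=\log(e+p/u)$ and $\Gamma=\sqrt{\Lambda/\log(e\Lambda)}\ge1$.

**Theorem 4.** *For every class $\mathcal H$ and all $p,u\ge1$,*
$$c\,\frac{\kappa(p,u)}{u\,\Gamma}\le R(p,u)\le12\,\frac{\kappa(p,u)}u\qquad\text{and}\qquad c\,\frac{\kappa(p,u)}u\le\bar R(p,u)\le12\,\frac{\kappa(p,u)}u.$$

*Proof.* The upper bounds are Lemma 1. For the lower bounds, assume $\kappa(p,u)>0$ and put $n=\min(u,\lfloor\beta p\rfloor)$. If $1\le n<u$, then $n\ge\beta p/2$.

*Small cases.* We first dispose of three cases using (1) and Lemma 2.

- If $n=0$, then $\kappa(p,u)/u\le1\le8R/\beta$.
- If $1\le n<u$ and $\kappa(p,n)<1$, then $\kappa(p,u)/u\le1/n\le16R/\beta$.
- If $n=u$ and $\kappa(p,n)<1$, then $\kappa(p,u)/u\le32R$.

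In each case both lower bounds follow, since $R\le\bar R$.

*The prior.* We may now assume $n\ge1$ and $\kappa(p,n)\ge1$. Let $N=p+n$ and $q=n/N\le\beta$. By (6), there is a fixed pool for which a largest hole $A\subseteq W_0$ satisfies
$$\mathbb E|A|\ge\kappa(p,n)/2.$$
This random hole is $q$-spread and has size $k\le n$. Whenever Lemma 3 applies to it, (1) shows that the probability of error is at least
$$\frac{\lambda}{128}\cdot\frac{\kappa(p,u)}u.\tag{8}$$

*Independent negatives.* Let $\lambda\in[q,\beta]$ satisfy
$$16\lambda^2\log(\lambda/q)\le\log(1/\lambda).\tag{9}$$
Use the instances $D_{A,w}$ with $w=\lambda/n$ and $n$ unlabeled examples. Condition (iii) is immediate.

Write $J=|A\cap Y|+X$. The excess $X$ is at most the number of pairs of equal entries of $U$ that lie in $A$, so $\mathbb EX\le\lambda^2k/2$. Also $\mathbb E|A\cap Y|\le\lambda k$. Thus
$$G_A=\{|A\cap Y|\le k/4,\ \ X\le2\lambda^2k\}$$
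has probability at least $1-4\lambda-1/4\ge1/2$. On $G_A$, (5) gives
$$\frac{dQ_A}{dQ_0}\le e^{2k}(\lambda/q)^{2\lambda^2k}q^{-|A\cap Y|},$$
and (ii) follows from (9). It remains to choose $\lambda$.

If $n<u$, take $\lambda=q\ge\beta/4$, which satisfies (9). Then $D_{A,w}$ is uniform on $[N]$ for every $A$, so a learner could generate the other $u-n$ unlabeled examples itself. Hence (8) gives $R(p,u)\ge c\kappa(p,u)/u$, and both lower bounds follow.

If $n=u$, take $\lambda=\max(q,\beta/\Gamma)$. Condition (9) is trivial when $\lambda=q$. Otherwise, using $\log(1/q)\le\Lambda$ and $\Gamma^2\ge\sqrt\Lambda/2$,
$$16\lambda^2\log(\lambda/q)\le16\beta^2\log(e\Lambda)\le\tfrac14\log(e\Lambda)\le\log(\Gamma/\beta)=\log(1/\lambda).$$
Now (8) gives the lower bound on $R$.

*Arbitrary negatives.* Only the case $n=u$ remains. Take $\lambda=\beta$. Given $A$, let $\nu$ be uniform on $[N]\setminus A$. Form the list of negatives by including each element of $A$ once, independently with probability $\lambda$. No negative is repeated, so $J=|A\cap Y|$. The event $G_A=\{|A\cap Y|\le k/4\}$ has probability at least $1-4\lambda$.

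A sequence of length $n+1$ with exactly $j$ entries in $A$, all distinct, has probability
$$\lambda^j(1-\lambda)^{k-j}\,\frac{(n+1-j)!}{(n+1)!}\,(N-k)^{-(n+1-j)}.\tag{10}$$
For a given value of $U$ to occur, its $J$ negatives must be listed and placed in their positions. On $G_A$ we have $J\le n/4$, so that value has probability at most
$$\lambda^J(3n/4)^{-J}(N-k)^{-(n-J)}.$$
Including $P$, we obtain
$$dQ_A/dQ_0\le(1-k/N)^{-N}q^{-J}\le e^{2k}q^{-J},$$
which gives (ii).

Fix $a\in A\setminus Y$. By (10), on $G_A$ the conditional odds of $x_{n+1}=a$ against $x_{n+1}\notin A$ are
$$\frac{\lambda}{(1-\lambda)(n+1-J)}\in\left[\frac\lambda{2n},\frac{2\lambda}n\right].$$
These odds sum over $a$ to at most one. So the test index is positive with conditional probability at least $1/2$, and (iii) follows. Now (8) gives the lower bound on $\bar R$. ∎

The factor $\Gamma$ arose from repeated negatives. The next result shows that a learner can exploit repetitions to exactly this extent.

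**Theorem 5.** *For every sufficiently large $u$ and $p=u^3$, there is a finite class with $\kappa(p,u)>0$ and*
$$R(p,u)\le C\,\frac{\kappa(p,u)}{u\,\Gamma}.$$
*For this class, $\bar R/R$ is of order $\Gamma\asymp\sqrt{\log u/\log\log u}$.*

*Proof.* Let $K=\lfloor\log u/(2\log\log u)\rfloor$, so that $\Gamma\asymp\sqrt K$. The domain consists of $u$ disjoint blocks of $2u^2$ points each. The concepts are the complements of the sets of at most $K$ points that lie within one block.

We first show that $\kappa\ge K/2$. Let $\nu$ be uniform and fix $P$. It covers at most half of the domain. So in at least $u/3$ blocks, a quarter or more of the points are uncovered. For each such block, the probability that at least $K$ entries of $V$ fall in its uncovered part is at least
$$\binom uK(4u)^{-K}\Big(1-\frac1{4u}\Big)^u\ge\tfrac34(4K)^{-K}\ge\tfrac34u^{-1/2}.$$
Multinomial counts are negatively associated [13], so the probability that all of these counts are below $K$ is at most the product of the individual probabilities. That product is at most $e^{-\sqrt u/4}\le1/2$. Hence $F_P(V)\ge K$ with probability at least $1/2$.

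Now consider the following learner. If some point occurs at least twice in $U$ and never in $P$, pick one such point, and omit all points of its block that are not in $P$. Otherwise output $\mathcal X$.

Fix any instance. Since $D(x)\le\nu(x)$ for positive $x$, and $y(1-y)^p\le1/p$ on $[0,1]$, the probability that some positive point is eligible to be picked is at most
$$\binom u2\sum_x\nu(x)^2(1-\nu(x))^p\le\frac1u.$$
Outside this event there are two cases.

If a negative is repeated, the learner finds the block $B$ containing the negatives and omits all of them. Its error is at most $\nu(B\setminus P)$, whose mean is at most $|B|/p=2/u$.

If no negative is repeated, the error is $\theta=D(\mathcal X\setminus h^*)$, which we may assume is positive. Let $T$ be the time of the first repetition among independent draws from $D(\cdot\mid\mathcal X\setminus h^*)$. Then
$$u\theta\,\mathbb P(\text{no negative repeats in }U)\le\sum_{t\le u}\mathbb P(x_t\notin h^*,\ \text{no negative repeats in }U_{t-1})\le\mathbb ET.$$
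There are at most $K$ negative points. By Maclaurin's inequality, $\mathbb P(T>j)$ is largest for the uniform distribution on $K$ points, so it is at most $e^{-j(j-1)/(2K)}$. Thus $\mathbb ET\le2+2\sqrt K$.

Adding the three contributions gives $R\le(5+2\sqrt K)/u$, which proves the first claim. The second follows from Theorem 4. ∎

We turn to explicit rates in the i.i.d. model. Let $\varepsilon(p,u,\delta)$ be the infimum of the errors that some learner guarantees with probability $1-\delta$ on every instance. The *claw number* of [2] is at least $r$ if, for every $N\ge r$, there is a pool of $N$ distinct points in which every $r$-subset is a hole. Put
$$\tilde n=u\log(1+p/u),\qquad\psi_d=\min\left\{1,\ \frac{d\log(ep/d)}{\tilde n}+\frac{\log(1/\delta)}{\min(p,u)}\right\}.$$

**Theorem 6.** *Let $0<\delta\le1/8$.*

*(a) If $\mathcal H$ has VC dimension $d\ge1$ and $p,u\ge d$, then $\varepsilon(p,u,\delta)\le C\psi_d$.*

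*(b) If $\mathcal H$ has claw number at least $r\ge1$ and $p,u\ge r$, then $\varepsilon(p,u,\delta)\ge c\psi_r$.*

*In particular, for $p,u\ge d+1$ we have $\varepsilon(p,u,\delta)\asymp\psi_d$ in the worst case over classes of VC dimension $d$, and for halfspaces in $\mathbb R^d$ with $d\ge2$.*

*Proof.* Note that $(\log2)\min(p,u)\le\tilde n\le p$.

(a) By discarding unlabeled examples, we may assume $u\le p$. By Sauer's lemma, a pool of size $p+u$ has at most $(2ep/d)^d$ holes. Hence (6) gives, for every real $k>0$,
$$\mathbb P(M\ge k)\le\mathbb P(F_P(V)\ge k)\le(2ep/d)^d(1+p/u)^{-k}.$$
With $L=\log(3/\delta)$, it follows that
$$M\le\frac{d\log(2ep/d)+L}{\log(1+p/u)}$$
except with probability $\delta/3$. Now apply Lemma 1.

(b) Put $\ell=\log(2e\tilde n/r)\ge1$ and $\rho=p/\tilde n\ge1$. Since $x/\log(1+x)\le1+x$, we have $u\log\rho\le\tilde n$. Therefore
$$\frac{r\log(ep/r)}{\tilde n}\le\frac{r\ell}{\tilde n}+\frac ru.$$
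We prove a lower bound for each of these two terms, and then for the confidence term.

*The term $r\ell/\tilde n$.* Let $c_0=10^{-3}$, $N=\lceil p/(c_0\ell)\rceil$ and $w=\rho/N$. We have
$$r\ell/\tilde n=2e\ell e^{-\ell}\le4e^{-\ell/2}.$$
It follows that $p/(c_0\ell)\ge250r$ and
$$\frac{c_0\ell}{2\tilde n}\le w\le\frac{c_0\ell}{\tilde n},\qquad rw\le4c_0e^{-\ell/2}.$$

Take a pool in which every $r$-subset is a hole. Let $A$ be a uniform $r$-subset, and use the instance $D_{A,w}$. With probability at least $3/4$ we have $J\le4urw$, and then (5) is at most $e^{6c_0\ell r}$.

An error below $rw/2$ forces $|Z|\le2\rho r$ and $|A\cap Z|\ge r/2$. Since $A$ is $(r/N)$-spread, any fixed $Z$ meets these conditions with prior probability at most $(4erw)^{r/2}$. Changing measure to $Q_0$, under which $Z$ is independent of $A$, we get
$$\mathbb P(\operatorname{err}<rw/2)\le\tfrac14+e^{6c_0\ell r}(16ec_0)^{r/2}e^{-\ell r/4}<\tfrac12.$$
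Thus $\varepsilon\ge c_0r\ell/(4\tilde n)$.

*The term $r/u$.* This term and the confidence term appear in [2]; we include proofs for completeness. Arrange a pool, all of whose $r$-subsets are holes, in $r$ rows of length $m=3(p+u+2)$. Choose one negative uniformly in each row and give it mass $w\le1/(4r)$. Divide the remaining mass equally among the positives, and reveal the labels of $U$ to the learner.

Suppose that the negative of a given row does not occur in $U$. Given the data, it is uniform on the unseen points of that row, of which there are at least $m-p-u$. If $Z$ contains more than half of them, it contains at least $m/3$ positives, of total mass at least $1/(4r)\ge w$. Otherwise $Z$ misses the negative with probability at least $1/2$. So each row contributes error at least $w$ with probability at least $(1-w)^u/2$.

Take $w=1/(4u)$. The expected fraction of rows that contribute is at least $3/8$. The fraction is therefore at least $1/8$ with probability at least $1/4$, and $\varepsilon\ge r/(32u)$.

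*The confidence term.* Use a single row, with $w=\min\{1/4,\log(1/\delta)/(4u)\}$. Then
$$(1-w)^u/2\ge\sqrt\delta/2>\delta,$$
so $\varepsilon\ge w$. The same calculation in (4) gives $\varepsilon\ge\min\{1/4,\log(1/\delta)/(4p)\}$. This proves (b).

Finally, the complements of the subsets of $\mathbb N$ of size at most $d$ have VC dimension and claw number $d$. Halfspaces in $\mathbb R^d$ have VC dimension $d+1$ and claw number at least $\lfloor d/2\rfloor$. Indeed, for $|A|=\lfloor d/2\rfloor$, the polynomial $\prod_{a\in A}(t-a)^2-\frac12$ is an affine function of $(t,t^2,\dots,t^d)$, and on $[N]$ it is negative exactly on $A$. ∎

## 3 Discussion

The quantity $\kappa(p,u)/u$ gives the minimax risk of every class up to absolute constants when $p=O(u)$, and for all sample sizes when the negatives are arbitrary. In the remaining case, i.i.d. data with $p\gg u$, it gives the risk within the factor $\Gamma$, and Theorem 5 shows that this factor is sharp. We do not know an explicit quantity that achieves absolute constants for every class in that case.

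Theorem 5 also marks a difference from supervised learning. There, in the realizable case, the leave-one-out and i.i.d. minimax risks agree up to an absolute constant [14]. In PU learning, independence of the negatives can be worth an unbounded factor.

Theorem 6 describes how the two samples trade against each other. Consider halfspaces in $\mathbb R^d$ at constant confidence and small error $\epsilon$. Every learner needs order $(d/\epsilon)\log(1/\epsilon)$ positives, however many unlabeled examples it has. The number of unlabeled examples that is necessary and sufficient then falls as positives are added:

| Order of $p$ | Order of $u$ |
|---|---|
| $(d/\epsilon)\log(1/\epsilon)$, with a large enough constant | $(d/\epsilon)\log(1/\epsilon)$ |
| $(d/\epsilon)\log^2(1/\epsilon)$ | $(d/\epsilon)\log(1/\epsilon)/\log\log(1/\epsilon)$ |
| $d/\epsilon^{1+\gamma}$, for fixed $\gamma\in(0,1]$ | $d/(\gamma\epsilon)$ |

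Each prediction of our learner takes $O(u)$ evaluations of $F_P$, which is the optimization problem already solved by the learner of [1]. We have not tried to optimize the constants.
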